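# Decentralized Multi-Player Access with Non-Zero Rewards on Collisions: Vanishing Loss Without Time Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players arrive indefinitely at $M$ arms, each of which rewards at most $N$ simultaneous players. They have no identifiers, no common clock and no sensing, and each seeks one non-zero reward. For $M=N=1$ this is the acknowledgement-based random-access channel, on which every backoff protocol that never drops a packet is unstable at every positive rate. We show that allowing an arbitrarily small loss restores a constant rate. Let $s_N$ be the throughput of optimally controlled ALOHA on one arm. For every arrival rate below $\max\{\frac12,M-\frac34\}s_N$ and every $\delta>0$, a single policy serves each player with probability at least $1-\delta$ within $O(\log^5(1/\delta))$ slots. The guarantee holds at all times, under Poisson or oblivious adversarial arrivals. On one arm, every Poisson rate below $s_N/2$ is also attained by a classical backoff protocol with a retry limit, whose mean waits decrease after each collision.

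## I. Introduction

Multi-player multi-armed bandits model devices that share radio channels without a controller. In the formulation of Magesh and Veeravalli [1], up to $N$ players can use an arm and still obtain non-zero rewards. Their algorithm needs a fixed population with identifiers and a common clock. They note that it is meant for small systems, and they close by asking what can be done without time synchronization.

This paper studies that question for a population that never stops changing. Before a newcomer can learn anything about the arms or the other players, it must obtain one non-zero reward. Until then it cannot adapt to congestion, and its repeated attempts add to it. We isolate this access problem and do not consider the estimation of mean rewards.

### A. Multi-player access without a common clock

Call an arrival rate *achievable* if, for every $\delta>0$, some policy serves all but a fraction $\delta$ of the players over an infinite horizon.

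It is not evident that any positive rate is achievable. On one arm, a small loss forces players to be willing to make many attempts. Once the arm is congested, they make all of these attempts, which sustains the congestion. Over an infinite horizon, congestion is certain to occur. Long random waits do not by themselves solve the problem: Proposition 1 shows that ALOHA with a retry limit achieves no positive rate, however it is tuned.

### B. Previous related work

The multi-player bandit literature is surveyed in [2]. Its methods for removing collision sensing, most recently [3], coordinate a fixed set of players through deliberate collisions.

Our model with $M=N=1$ is Kelly's acknowledgement-based model [4]. For players who never give up, instability at every positive rate was proved by Kelly and MacPhee [5] for subexponential backoff and by Aldous [6] for binary exponential backoff. Goldberg and Lapinskas [7] proved it for all backoff protocols. Bounds for general protocols appear in [8].

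With a common clock, Goldberg, MacKenzie, Paterson and Srinivasan [9] obtain stability at every rate below $1/e$. Cai et al. [10] ask which additional assumptions allow constant throughput. Without a clock, linear latency is possible for a finite population of approximately known size [11]. Massey and Mathys [12] attain rate $1/e$ without synchronization, using fixed, identified users who code across many packets. The bistability of ALOHA is described in [13].

### C. Contributions

We prove what appears to be the first positive achievable rate without a common clock. It falls short of the throughput $Ms_N$ of optimally controlled ALOHA [14] by at most three quarters of one arm's share. As $M,N\to\infty$, it is asymptotic to the upper bound $MN$ that applies even to a central scheduler.

Our first policy makes any sufficiently wide uncongested region expand. This is related to the decoding waves of spatial coupling [15], [16] and to Toom's eroders [17]. Here there is no common boundary from which to start a wave, and no interference cancellation.

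Our second policy is a backoff protocol with decreasing waits. Such waits have been used for finite populations [11], [18]. We use them to make recovery from congestion much more likely than its onset.

## II. System Model

Time is slotted. In each slot, a player either plays one of $M$ arms or stays silent and observes nothing. If more than $N$ players choose an arm, they all receive zero, and their plays *fail*. Otherwise each receives a positive reward, whose distribution may depend arbitrarily on the player, the arm and its occupancy.

A player is *served*, and leaves, at its first positive reward. It may also give up unserved. All players run the same policy with private randomness. A player knows only its own history and the number of slots since its arrival.

Arrivals begin at time $0$. They are *$(\lambda,\sigma)$-bounded* if:

- they are the superposition of a sequence fixed in advance and independent Poisson numbers of arrivals in the slots;
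- every interval of $w$ slots has at most $\lambda w+\sigma$ arrivals in expectation.

Probabilities for a Poisson arrival are computed, as usual, by adding one fixed player. This only increases $\sigma$ by one.

Define
$$\pi(G)=P\{\mathrm{Poisson}(G)\le N-1\},\qquad s_N=\max_{G>0}G\pi(G),$$
and let $G^*$ attain the maximum. Then $s_1=1/e$, and $s_N/N\to1$ by the law of large numbers. Put
$$\lambda^*=\max\{\tfrac12,\ M-\tfrac34\}\,s_N .$$

## III. Algorithm

The policy has an integer parameter $L$. It uses
$$q=BL^3,\qquad D=8L^2q,$$
and probabilities $\alpha_1,\dots,\alpha_{M-1}$. These probabilities and the integer $B$ depend only on $M,N,\lambda$, and are chosen in Sections V and VI.

> **Algorithm 1: Policy for each player**
>
> 1. Wait a uniform number of slots in $\{0,\dots,q-1\}$. Call the resulting slot $s$ the *start*.
> 2. **Filtering phase.** For $m=1,\dots,M-1$, run Stage$(m,0)$ with probability $\alpha_m$.
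> 3. **Spiral phase.** For $d=L,-L,L-1,-(L-1),\dots,1,-1$, run Stage$(M,d)$.
> 4. Give up when the stages are exhausted or slot $s+D$ is reached.
>
> **Stage$(m,d)$.** In each slot $t$ with $t-s\equiv d\pmod q$, play arm $m$ with probability $1/L$. After a positive reward, leave. After a zero reward, begin the next stage in slot $t+1$.

The following terms are used only in the analysis. The *position* of slot $t$ is $t\bmod q$, so positions form a ring. A *cell* is a pair $(m,t)$. A player is *eligible* in that cell if its current stage allows it to play arm $m$ in slot $t$. The cell is *light* if at most $G_mL$ players are eligible, and *heavy* otherwise. The constants $G_m$ come from Lemma 1. An *epoch* consists of $MD$ slots.

The filtering arms cannot sustain congestion, since each is used at most once per player and in a fixed order. On the last arm, a player approaches each position only after trying positions on both sides of it. A light region on either side therefore removes most of the traffic bound for that position. This makes light regions grow in both directions.

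## IV. Main Results

**Theorem 1.** *Fix $M,N,\sigma$ and $0<\lambda<\lambda^*$. For every $\delta\in(0,\frac12)$ there is $L=O(\log(1/\delta))$ such that, under any $(\lambda,\sigma)$-bounded arrivals, Algorithm 1 has these properties:*

1. *Every player, whenever it arrives, is served within $O(\log^5(1/\delta))$ slots with probability at least $1-\delta$.*
2. *Every player plays $O(\log(1/\delta))$ times, and $O(1)$ times in expectation.*
3. *If arbitrary arrivals and interference are allowed before a time $t_0$, properties 1 and 2 hold for players arriving after $t_0+\exp(O(\log^3(1/\delta)))$.*

*Proof.* Fix a player and take $L\ge M$ large. Its stay meets at most three epochs. If it is not served, one of the following occurs.

1) *One of these epochs contains a heavy cell.* By Lemma 5, this has probability at most $9e^{-c_1L}$ for a constant $c_1>0$.

2) *It makes $2L$ spiral plays in light cells, and all fail.* Given the past, each such play fails with probability at most a constant $p_M<1$, by (2) below. The probability is therefore at most $p_M^{2L}$.

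3) *It reaches the deadline with stages remaining.* It has then been eligible at least $8L^2$ times and has played fewer than $3L$ times. By the Chernoff bound, this has probability at most $e^{-L}$.

The sum is at most $\delta$ when $L$ is a large multiple of $\log(1/\delta)$. The stay lasts at most $q+D=O(L^5)$ slots. There are at most $M+2L$ plays, and their expected number is at most
$$M+\frac1{1-p_M}+18Le^{-c_1L}=O(1).$$
Property 3 follows from the last assertion of Lemma 5. ∎

For $\mathbf n=(n_1,\dots,n_k)$, the *backoff policy* $\mathbf n$ plays on arrival. After its $i$th failure, $i\le k$, it plays with probability $1/n_i$ in each slot. It gives up after failure $k+1$. Apart from this retry limit, it belongs to the class studied in [6], [7].

**Theorem 2.** *Let $M=1$, with Poisson arrivals of rate $0<\lambda<s_N/2$. For every $\delta\in(0,\frac12)$ there is a backoff policy with $k=O(\log(1/\delta))$ for which the expected number of players giving up in any slot is at most $\delta\lambda$.*

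*Proof.* Choose $p\in(1-\pi(G^*),1)$ with $2\lambda/(1-p)\le G^*$. Put
$$x_i=p^i\lambda,\qquad \nu_0=0,\qquad \nu_{i+1}=\nu_i+2x_i .$$
Then $x_i+\nu_i\le G^*$ for all $i$.

Choose $i=O(\log(1/\delta))$ with $x_i<\delta\lambda$. In the terminology of Section VII, the policy with no retries is good at $(x_i,\nu_i)$. Applying Lemma 8 $i$ times gives a policy with $2i$ retries that is good at $(\lambda,0)$. The conclusion follows from (7). ∎

The most obvious policy does not have this property.

**Proposition 1.** *Let $M=1$, with Poisson arrivals of any rate $\lambda>0$. There is $\delta_0(\lambda,N)>0$ such that, for all positive integers $k$ and $n$, the backoff policy with $n_1=\dots=n_k=n$ loses at least a fraction $\delta_0$ of the players in the long run.*

The proof is in Appendix C.

**Remark 1.** At most $MN$ players are served per slot, so no rate above $MN$ is achievable. Since $\lambda^*/(MN)\to1$ as $M,N\to\infty$, the rate in Theorem 1 is asymptotically optimal.

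**Remark 2.** Algorithm 1 requires a player to count slots modulo $q$. The policy of Theorem 2 counts only its own failures, but its waits are extremely long.

## V. Filtering Phase

The first lemma fixes the loads. The number $x_m$ will bound the rate at which players reach arm $m$.

**Lemma 1.** *If $\lambda<\lambda^*$, there are $\lambda_1>\lambda$, $\alpha_m\in(0,1]$, $G_m>0$ and $p_m\in(1-\pi(G_m),1)$ with the following property. For $x_1=\lambda_1$ and $x_{m+1}=x_m(1-\alpha_m+\alpha_mp_m)$,*
$$\bar G_m:=\alpha_mx_m<G_m\quad(m<M),\qquad \bar G_M:=\frac{2x_M}{1-p_M}<G_M. \tag{1}$$

The proof is in Appendix A.

Choose $\theta,c>0$ so that, for every $m$ and all large $L$,
$$E\big[(1+\theta)^Y\mathbf 1_{\{Y\ge N\}}\big]\le p_m,\qquad Y\sim\mathrm{Bin}\Big(\lfloor G_mL\rfloor,\frac{1+\theta}{L}\Big), \tag{2}$$
$$G_m\ln(1+\theta)-\theta\bar G_m\ge2c. \tag{3}$$
This is possible by (1), and because the left side of (2) tends to $1-\pi(G_m)$ as $L\to\infty$ and then $\theta\to0$. We also take $L$ large enough that
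$$\frac{\lambda+\sigma/q}{1-6L/q}\le\lambda_1. \tag{4}$$
The initial wait makes the expected number of starts in each slot at most $\lambda+\sigma/q$.

Collisions make the players dependent. The next lemma compares them with independent players.

Fix all starts. Give some players a *target* cell and a set of *marked* stages. Such a player is *counted* if it is eligible at its target and has not earlier played in a heavy cell during a marked stage.

In the *solo model*, a play in a marked stage on arm $m$ fails independently with probability $p_m$, and every other play fails. Let $h_j$ be the probability that player $j$ is eligible at its target in this model.

**Lemma 2.** *The number $Z$ of counted players satisfies*
$$E(1+\theta)^Z\le\prod_j(1+\theta h_j).$$
*This also holds conditionally on the history up to any slot preceding the starts of all players with targets.*

The proof is in Appendix A.

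A *test* at cell $(m,t)$ assigns that target to every player whose start permits it to be eligible there. These starts lie in $(t-D,t]$ and have positions within distance $L$ of that of $t$. The test *fails* if more than $G_mL$ players are counted.

For $m<M$ there is one test at $(m,t)$. It marks the stages on arms $1,\dots,m-1$. Induction on $m$ gives:

**(F)** If all filtering tests at the position of $t$ pass during $(t-(M-1)D,t]$, then $(m,t)$ is light for every $m<M$.

## VI. Spiral Phase

### A. Tests for the Spiral Phase

Let $d_1,\dots,d_{2L}$ be the spiral offsets in order. There are two tests at $(M,t)$, with signs $+$ and $-$. For a player with $t-s\equiv d_i\pmod q$, the test with sign $\pm$ marks all filtering stages and every spiral stage $j<i$ with $\pm(d_j-d_i)>0$.

For either sign, at least $\lfloor(i-1)/2\rfloor$ spiral stages are marked. If $y$ is the position of $t$, their positions lie in $y\pm[1,2L]$. Consequently:

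**(S)** Suppose that, during $(t-D,t)$, all filtering cells within distance $L$ of $y$ are light, as are all cells of arm $M$ at positions in $y\pm[1,2L]$. If the test at $(M,t)$ with that sign passes, then $(M,t)$ is light.

Call tests *disjoint* if they involve disjoint sets of possible starts.

**Lemma 3.** *Any $r$ pairwise disjoint tests all fail with probability at most $e^{-2cLr}$.*

*Proof.* For one test, let $h(s)$ be the solo probability for start $s$. Sum $h(s)$ over the starts that correspond to a given stage. By time translation, the sum is the expected number of eligible slots that one solo player spends in that stage. This is at most $L$ times the probability of entering it.

For a filtering test, therefore, $\lambda_1\sum_sh(s)\le L\alpha_mx_m=L\bar G_m$. For a spiral test,
$$\lambda_1\sum_sh(s)\le Lx_M\sum_{i\ge1}p_M^{\lfloor(i-1)/2\rfloor}=L\bar G_M .$$

Apply Lemma 2 to all $r$ tests together, and let $m_1,\dots,m_r$ be their arms. Averaging over the independent starts and the Poisson arrivals gives
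$$E(1+\theta)^Z\le\exp\Big(\theta L\sum_i\bar G_{m_i}\Big).$$
If all the tests fail, then $Z>L\sum_iG_{m_i}$. Markov's inequality and (3) finish the proof. ∎

### B. Analysis of the Spiral Phase

Let $e_j$ be the largest number of failed tests in epoch $j$ whose positions are pairwise more than $2L$ apart. For every integer $r\ge1$ and all large $L$,
$$P\{e_{j-q}+\dots+e_j\ge r\}\le e^{-cLr/2}. \tag{5}$$
Indeed, among $r$ such tests, $\lceil r/2\rceil$ lie in epochs of the same parity, and these are pairwise disjoint. The $q+1$ epochs contain at most $e^{cL}$ tests. Lemma 3 and a union bound give (5).

A position is *light in epoch $j$* if all its cells on arm $M$ in that epoch are light. Let $C_j$ be the set of $y$ for which the whole arc $y+[0,4L)$ is light in epoch $j$. Put $W_j=q-|C_j|$.

**Lemma 4.** *If $W_{j-1}<q$, then*
$$W_j\le\max\{W_{j-1}-1,0\}+12L(e_{j-1}+e_j). \tag{6}$$

*Proof.* Call a position *faulty* if a test within distance $L$ of it fails in epoch $j-1$ or $j$. Let $I$ be an arc of $4L$ positions that is light in epoch $j-1$ and contains no faulty position.

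Every position in $I$ or adjacent to it has $2L$ consecutive positions of $I$ immediately on one side. By (F), (S) and induction on the slots, $I$ stays light in epoch $j$. Each non-faulty neighbour of $I$ is also light in that epoch.

Hence $y\in C_j$ whenever $y$ is within distance one of $C_{j-1}$ and $y+[-1,4L]$ contains no faulty position. Since $C_{j-1}$ is non-empty, at least $\min\{|C_{j-1}|+1,q\}$ positions meet the first condition.

By maximality, the faulty positions are covered by $e_{j-1}+e_j$ arcs of $6L+1$ positions. Each arc excludes at most $10L+2\le12L$ values of $y$. ∎

Now set
$$a=192\lambda_1M,\qquad B=\lceil288a/c\rceil,\qquad H=\lceil e^{2aL^3}\rceil,\qquad c_1=\min\{1,c/2\}.$$

**Lemma 5.** *For large $L$, any given epoch $J$ contains a heavy cell with probability at most $3e^{-c_1L}$. This requires the assumptions of Section II only from epoch $J-2H$ onward.*

*Proof.* We exclude three events.

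1) *$W_j$ is never zero for $J-H\le j\le J$.* Consider a stretch of $q+3$ epochs, numbered $i-2,\dots,i+q$, and condition on the history before it. Let $\mathcal S$ be the event that no player starts in epoch $i-1$ or $i$ at a position in $[-L,5L)$.

The expected number of such starts is at most $96\lambda_1ML^3$. Each player contributes probability at most $6L/q\le\frac12$. Since $1-u\ge e^{-2u}$ on $[0,\frac12]$, we have $P(\mathcal S)\ge e^{-aL^3}$. On $\mathcal S$, the cells of arm $M$ at positions $[0,4L)$ are empty in epoch $i$, so $W_i<q$.

Conditioning on $\mathcal S$ preserves the independent and Poisson structure of the starts. By (4), their mean remains at most $\lambda_1$ per slot. Thus (5) still applies, and with conditional probability at least $\frac12$ no test fails in epochs $i,\dots,i+q$. In that case, (6) gives $W_{i+q}=0$.

There are $\lfloor H/(q+3)\rfloor$ disjoint stretches. Each succeeds with conditional probability at least $\frac12e^{-aL^3}$. The first event therefore has probability at most $e^{-L}$.

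2) *Some $j\in[J-H,J]$ has $e_{j-q}+\dots+e_j>q/(48L)$.* By (5), the probability is at most
$$(H+1)e^{-cq/96}\le(H+1)e^{-3aL^3}\le e^{-L}.$$

3) *Some test fails in epochs $J-q,\dots,J$.* By (5), the probability is at most $e^{-cL/2}$.

Suppose none of these events occurs. Let $W_i=0$ with $i\ge J-H$, and suppose $W$ is positive on $(i,j]$, where $j\le\min\{i+q,J\}$. Induction using (6) gives
$$W_j\le24L\sum_{u=i}^je_u-(j-i-1)\le\frac q2-(j-i-1).$$
This bound also keeps the hypothesis of Lemma 4 in force. It contradicts positivity when $j=i+q$.

Thus $W$ returns to zero at least every $q$ epochs, and has a zero in $[J-q,J]$. No test fails from that epoch onward, so $W_J=0$. All cells of arm $M$ in epoch $J$ are light, and (F) covers the other arms. ∎

## VII. Backoff with Decreasing Waits

In this section $M=1$, and $p,\delta,\lambda$ are as in the proof of Theorem 2. The letter $c$ now denotes a positive constant that may be decreased as needed.

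Let $\Sigma(\mathbf n,x,\nu)$ be the system on all integer times with $\mathrm{Poisson}(x)$ arrivals per slot using policy $\mathbf n$. It also has $\mathrm{Poisson}(\nu)$ independent *noise* plays per slot. Draw each player's *schedule* of $k+1$ possible play times in advance. A *jammed start* at time $t$ declares all earlier plays to have failed.

Induction on time shows that the system is monotone. Removing players or noise, or moving the jammed start earlier, can only remove plays and failures.

For the first $\ell$ slots after a jammed start, define:

- $b_\ell$, the expected fraction of slots with at least $N$ plays;
- $g_\ell$, the expected number of players giving up per slot.

Both are continuous in $(x,\nu)$. For a system started empty, compare slot $t$ with jammed starts at $t,t-1,\dots,t-\ell+1$ and average. This gives
$$P\{\text{at least }N\text{ plays at }t\}\le b_\ell,\qquad E[\text{number giving up at }t]\le g_\ell. \tag{7}$$
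Call $\mathbf n$ *good at $(x,\nu)$* if $b_\ell<p$ and $g_\ell<\delta\lambda$ for some $\ell$.

**Lemma 6.** *Start $\Sigma(\mathbf n,x,\nu)$ empty, and designate an independent part of its noise of rate $x_0$. Suppose $b_\ell\le b$ and $bx_0<z_0$. In any interval of large length $u$, more than $z_0u$ designated plays fail with probability at most $e^{-cu}$. The constant $c$ depends only on $k,\ell,N,b,x_0,z_0$.*

Under policy $(r,\mathbf n)$, call a remaining player *waiting* if it has played exactly once, and *inner* if it has played more often.

Let $z>0$, and let $1/\epsilon\ge4$ be an integer dividing $r$. Consider $\epsilon r$ slots that begin with at most $Y$ waiting players, where $Y\ge zr$. Each is still waiting at the end with probability at most $e^{-\epsilon}$, independently. Except with probability $e^{-cr}$, at most $(1-\epsilon+\epsilon^2)Y$ of them remain. Outside this exception:

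**(D)** If at most $(1-3\epsilon)z\epsilon r$ first plays fail in these slots, the waiting population is at most $(1+\epsilon)Y$ throughout, and at most $(1-\epsilon^2)Y$ at the end.

**Lemma 7.** *Suppose $\Sigma(\mathbf n,y,\nu+x)$ has $b_\ell\le b$, where*
$$bx<(1-3\epsilon)z,\qquad(1+\epsilon)z<y.$$
*Start $\Sigma((r,\mathbf n),x,\nu)$ with at most $zr$ waiting players and no inner players. For large $r$, it can be coupled with $\Sigma(\mathbf n,y,\nu+x)$ started empty, with its first plays treated as noise. Except with probability $e^{-cr}$, its plays and failures are among those of the latter system for $e^{cr}$ slots. The constant $c$ depends only on $k,\ell,N,b,x,y,z,\epsilon$.*

Lemmas 6 and 7 are proved in Appendix B. The next lemma is the main step. It adds two waits to the beginning of a policy. The longer wait protects an uncongested state, and the shorter one makes that state comparatively easy to reach.

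**Lemma 8.** *If $\mathbf n$ is good at $(px,\nu+2x)$, then $(R,r,\mathbf n)$ is good at $(x,\nu)$ for suitable integers $R>r$.*

*Proof.* Put $y=px$. By continuity, choose $\ell$, $b<p$, $g<\delta\lambda$ and $x^+>x$ so that $bx^+<y$, and so that $\Sigma(\mathbf n,y,\nu+x+x^+)$ has $b_\ell<b$ and $g_\ell<g$. Choose $z,\epsilon$ with
$$bx^+<z_0:=(1-3\epsilon)z,\qquad(1+\epsilon)z<y,\qquad(1+\epsilon)^3x<x^+.$$
We take $r$ large, and then take $R$ to be a large multiple of $r^2/\epsilon$. A state of $\Sigma((R,r,\mathbf n),x,\nu)$ is *safe* if it has at most $zR$ waiting players and no inner players.

1) *Congestion is unlikely after a safe state.* Consider $\Sigma((r,\mathbf n),y,\nu+x)$ during the first $\ell$ slots after a jammed start. The second plays of earlier arrivals form a Poisson stream of rate at most $y$. With probability $1-O(\ell^2/r)$, no new arrival plays twice. The new arrivals then act as noise of rate $y\le x^+$.

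This system therefore has $b_\ell\le b$ and $g_\ell\le g$ for large $r$, with the same $\ell$. By Lemma 7, it dominates the full system for $e^{cR}$ slots after a safe state, except with probability $e^{-cR}$. The constant $c$ is independent of $r$.

2) *A safe state can be reached with probability at least $e^{-cR/4}$.* Let
$$\Sigma'=\Sigma((r,\mathbf n),x^+,\nu+x),$$
with designated noise of rate $x$. Lemmas 6 and 7 show that, when $\Sigma'$ starts empty, at most $z_0r^2$ designated plays fail in $r^2$ slots with probability at least $\frac12$.

Fix an integer $A$ with $(1-\epsilon^2)^A(1+2\epsilon)x\le z$. Divide $A\epsilon R$ slots into blocks of length $r^2$. Let $\mathcal E$ be the event that:

- no schedule of $\Sigma'$ straddles a block boundary, including the two outer boundaries;
- each block, run from empty, has at most $z_0r^2$ designated failures.

The condition at one boundary has probability at least $\exp(-x^+(r+\sum_in_i))$. All these events are decreasing in the independent Poisson counts of schedules and noise. Harris's inequality [19] states that decreasing events in a product space are positively correlated. Hence
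$$P(\mathcal E)\ge e^{-O(R/r)},$$
with a constant independent of $r$ and $R$.

Now start the full system with at most $(1+\epsilon)xR$ waiting players and at most $R^2$ inner players. While at most $(1+\epsilon)^3xR$ are waiting, their second plays can be coupled below the arrivals of $\Sigma'$, as in Appendix B. First plays are the designated noise.

Let $\lceil\sqrt R\rceil$ slots pass. With probability at least $\frac12$, independently of $\Sigma'$, the schedules of all initial inner players have ended. Except with probability $e^{-cR}$, at most $\epsilon xR$ new players have arrived.

Require $\mathcal E$ in the following slots and apply (D) to $A$ successive intervals. Outside exceptions of total probability $Ae^{-cR}$, the coupling remains valid and the waiting population falls to at most $zR$. The last boundary condition leaves no inner players.

A safe state is thus reached in $O(R)$ slots with probability at least
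$$\tfrac12e^{-O(R/r)}-(A+1)e^{-cR}\ge e^{-cR/4},$$
provided $r$, and then $R$, are large enough.

3) *The policy is good.* Take a jammed start and put $\ell'=\lceil e^{cR/2}\rceil$. The waiting and inner populations are bounded by those obtained when all plays fail. These are Poisson variables with means $xR$ and $x(r+\sum_in_i)$. The starting conditions in step 2 therefore hold throughout the $\ell'$ slots with probability $1-o(1)$ as $R\to\infty$.

By the Markov property, repeated applications of step 2 reach a safe state within $e^{cR/3}=o(\ell')$ slots with probability $1-o(1)$. Step 1 covers the remaining slots. By (7),
$$b_{\ell'}\le b+o(1),\qquad g_{\ell'}\le g+o(1).$$
Here, as in step 1, exceptional events contribute $o(1)$ because the number giving up in a slot is bounded by a Poisson variable of fixed mean. ∎

## VIII. Conclusion

Anonymous players who observe only their own rewards can be served with arbitrarily high probability, at a constant rate and over an infinite horizon, without a common clock. The delay can be polylogarithmic in the inverse loss probability. On one arm, ordinary backoff with a retry limit also attains a constant rate, although every backoff protocol without a limit is unstable [7].

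The exact supremum of achievable rates is not determined here. For $M=N=1$, both constructions give $1/(2e)$, and we do not know whether $1/e$ is achievable. The results also make no claim about zero loss, since the policies depend on $\delta$.

## Appendix A: Filtering Phase

### A. Proof of Lemma 1

The function $\pi$ is the survival function of a gamma distribution with shape $N$. It is therefore log-concave, and $\pi(0)=1$. Since $(\ln\pi)'(G^*)=-1/G^*$, concavity gives $\pi(G^*)\ge1/e$. Thus $\rho:=G^*/s_N\le e$.

First take $\lambda_1=\lambda^*$. Set $G_m=\min\{x_m,G^*\}$ and $\alpha_m=G_m/x_m$ for $m<M$. Set $G_M=G^*$, and $p_m=1-\pi(G_m)$ for all $m$. Write $u_m=x_m/s_N$.

If $u_m\ge\rho$, then $u_{m+1}=u_m-1$. If $u_m\le\rho$, log-concavity gives
$$\pi(x_m)\ge\rho^{-u_m/\rho}\ge e^{-u_m/e}.$$
Since $ue^{-u/e}\le1$, in both cases
$$u_{m+1}\le f(u_m),\qquad f(u)=u(1-e^{-u/e}).$$
The function $f$ is increasing, with $f(2.25)<1.27$ and $f(1.27)<\frac12$.

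For $M\ge3$ we have $u_{M-2}=2.25$. For $M=2$ we have $u_1=1.25$, and for $M=1$ we have $u_1=\frac12$. Thus $u_M\le\frac12$, which gives (1) with weak inequalities. Lower $\lambda_1$ to a value in $(\lambda,\lambda^*)$, keeping the other parameters fixed. Then increase each $p_m$ slightly. ∎

### B. Proof of Lemma 2

Condition also on the independent decisions to enter filtering stages, and average over them at the end.

Let $h_j(t)$ be the solo probability from player $j$'s actual state before slot $t$. Set it to zero if the player has no target, has left, or has played in a heavy cell during a marked stage. At the target time, freeze it at the indicator of being counted. It suffices to show that $\prod_j(1+\theta h_j(t))$ is a supermartingale.

Different cells in a slot involve different players, so consider one cell on arm $m$. Ignore constant factors. For an eligible player $j$, let $v_j$ be its next solo probability if it stays silent, and $f_j$ its next solo probability if it plays and fails. Its current value is
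$$h_j(t)=(1-1/L)v_j+\kappa_jf_j/L,$$
where $\kappa_j=p_m$ in a marked stage and $\kappa_j=1$ otherwise.

Give player $j$ weight $1+\theta v_j$ if it stays silent. If it plays, give it weight $1$ in a marked stage and $1+\theta f_j$ otherwise. Let $w_j$ be its mean weight. In a heavy cell, the next product is at most the product of these independent weights. Since $w_j\le1+\theta h_j(t)$, this case is done.

In a light cell, there is an additional factor $1+\theta f_j$ for each marked player who plays, if more than $N$ players play. Tilt the distribution of the decisions by the weights. The decisions remain independent, with playing probabilities $\rho_j\le(1+\theta)/L$. For a marked player, $\rho_j=1/(Lw_j)$.

For any set $S$,
$$\prod_{j\in S}(1+\theta f_j)\le1+\theta\sum_{j\in S}f_j(1+\theta)^{|S|-1}.$$
By (2), the tilted expectation of the additional factor is therefore at most
$$1+\theta p_m\sum_{j\text{ marked}}\rho_jf_j\le\prod_{j\text{ marked}}(1+\theta p_m\rho_jf_j).$$
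Multiplying by $\prod_jw_j$ gives exactly $\prod_j(1+\theta h_j(t))$. ∎

## Appendix B: Backoff with Decreasing Waits

### A. Proof of Lemma 6

Split the interval into blocks of length $\ell$, ignoring successes in the remainder. Let $S_i$ count the successful designated plays in block $i$ under a jammed start at its beginning. By monotonicity, the actual number is at least $S_i$.

We have $0\le S_i\le N\ell$. The Poisson identity $E[Xf(X)]=x_0Ef(X+1)$ gives
$$ES_i=x_0(1-b_\ell)\ell.$$

Group schedules and noise according to the set of blocks they meet. The groups are independent, and each affects at most $k+1$ of the $S_i$. Finner's inequality [20] states that, for non-negative functions $F_i$ of independent variables, each variable appearing in at most $k+1$ functions,
$$E\prod_iF_i\le\prod_i\big(EF_i^{k+1}\big)^{1/(k+1)}.$$
Apply it to $F_i=e^{-\gamma(S_i-ES_i)}$, use Hoeffding's lemma, and optimize $\gamma$. For $v$ blocks and $\eta>0$,
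$$P\Big\{\sum_i(S_i-ES_i)\le-\eta v\ell\Big\}\le\exp\Big(-\frac{2\eta^2v}{(k+1)N^2}\Big).$$
Take $\eta=(z_0-bx_0)/3$. A Chernoff bound for the total number of designated plays completes the proof. ∎

### B. Proof of Lemma 7

With $Y$ waiting players, the number of second plays is $\mathrm{Bin}(Y,1/r)$. This is stochastically dominated by a Poisson variable of mean $-Y\ln(1-1/r)$. The mean is at most $y$ when $Y\le(1+\epsilon)zr$ and $r$ is large.

Until this bound on $Y$ is violated, add fictitious players so that the second plays form an independent Poisson stream of rate $y$. Use this stream as the arrivals of the comparison system, and use first plays as its designated noise. Monotonicity gives the claimed inclusion. After a violation, continue the comparison system independently.

By Lemma 6, an interval of $\epsilon r$ slots has at most $(1-3\epsilon)z\epsilon r$ designated failures, except with probability exponentially small in $r$. By (D), an interval beginning with $Y\le zr$ then has no violation and ends with $Y\le zr$. A union bound over $e^{cr}$ intervals, with $c$ small enough, finishes the proof. ∎

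## Appendix C: Proof of Proposition 1

All constants below depend only on $\lambda$ and $N$.

Choose an integer $C\ge2N$ with $Ne^{-C/8}\le\lambda/8$. Call a slot *crowded* if at least $Cn$ earlier players remain. By the Chernoff bound, the numbers served in crowded slots are dominated by an i.i.d. sequence with values in $\{0,N\}$ and mean at most $\lambda/8$.

Put $u=\lfloor kn/4\rfloor$. Call a player *durable* if its schedule lasts more than $2u$ slots. Markov's inequality, applied to its number of retries in $2u$ slots, shows that this has probability at least $\frac12$. Let $S(v,w)$ be the number of durable arrivals in $[v,w)$ minus the sum of the dominating sequence there.

A *trial* consists of $n$ slots. It succeeds if each brings at least $C'$ arrivals, which has probability $e^{-a'n}$ for a constant $a'$. Suppose a successful trial ends at $t_0$. For large $C'\ge8(C+N)$ and large $k$, Chernoff and union bounds show that the following hold together with probability at least $\frac12$:

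- the trial brought at least $C'n/4$ durable players;
- $S(t_0,w)\ge-C'n/8$ for all $w\ge t_0$;
- $S(w-u,w)\ge Cn$ for $t_0+u\le w\le t_0+e^{cu}$.

At most $Nn$ players were served during the trial. By induction, the first two conditions keep the slots crowded until $t_0+u$. The third keeps them crowded until $t_0+e^{cu}$.

Run trials consecutively, pausing after a success for as long as the slots remain crowded. The long-run fraction of time spent in trials is at most $2ne^{a'n-cu}$. For $k\ge k_0$, this is at most $\lambda/(8N)$, uniformly in $n$. The throughput is then at most $\lambda/4$.

For $k<k_0$, new arrivals alone make all of a player's plays fail with probability at least $(1-\pi(\lambda))^{k_0}$. Take $\delta_0$ to be the smaller of this number and $3/4$. ∎

## References

[1] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," arXiv:1910.09089.

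[2] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, vol. 25, 2024.

[3] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[4] F. P. Kelly, "Stochastic models of computer communication systems," *J. Roy. Statist. Soc. B*, vol. 47, 1985.

[5] F. P. Kelly and I. M. MacPhee, "The number of packets transmitted by collision detect random access schemes," *Ann. Probab.*, vol. 15, 1987.

[6] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[7] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[8] L. A. Goldberg, M. Jerrum, S. Kannan, and M. Paterson, "A bound on the capacity of backoff and acknowledgment-based protocols," *SIAM J. Comput.*, vol. 33, 2004.

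[9] L. A. Goldberg, P. D. MacKenzie, M. Paterson, and A. Srinivasan, "Contention resolution with constant expected delay," *J. ACM*, vol. 47, 2000.

[10] Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk, "Contention resolution, with and without a global clock," arXiv:2602.12070, 2026.

[11] G. De Marco and G. Stachowiak, "Asynchronous shared channel," in *Proc. PODC*, 2017.

[12] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[13] A. B. Carleial and M. E. Hellman, "Bistable behavior of ALOHA-type systems," *IEEE Trans. Commun.*, vol. 23, 1975.

[14] S. Ghez, S. Verdú, and S. C. Schwartz, "Optimal decentralized control in the random access multipacket channel," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[15] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

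[16] G. Liva, E. Paolini, M. Lentmaier, and M. Chiani, "Spatially-coupled random access on graphs," in *Proc. ISIT*, 2012.

[17] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*, Dekker, 1980.

[18] M. A. Bender, M. Farach-Colton, S. He, B. C. Kuszmaul, and C. E. Leiserson, "Adversarial contention resolution for simple channels," in *Proc. SPAA*, 2005.

[19] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[20] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.
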